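\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Threshold Optimality\\ for Average Cost Platoon Dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truck at a highway station can wait to join a passing platoon, or leave alone at an extra cost $\kappa\ge0$. Gomides, Kranakis, Lambadaris and Viniotis studied this choice with independent Bernoulli arrivals of trucks and platoons, a linear waiting cost, and at most one departure per slot. Their main theorem says that a policy with a finite threshold minimizes the long-run average cost. We give a self-contained proof of about one page. It rests on one explicit piecewise linear function $F$, which supplies the threshold, the optimal cost and a certificate of optimality. If $p,q\in(0,1)$ are the arrival probabilities of trucks and platoons and $t\ge0$ solves $F(t)=\kappa$, then the threshold $\lfloor t\rfloor$ is optimal and its average cost is $t+(p-q)\kappa$. Optimality holds from every initial state and against all history-dependent randomized policies. The proof uses no discounting, convexity induction, stationary distribution or general theorem on Markov decision processes.
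\end{abstract}

\section{Introduction}

Trucks that drive close together in a platoon meet less air resistance and burn less fuel. To obtain this saving, a truck may first have to wait for a platoon, and the delay has its own price. A station that coordinates departures must weigh one against the other.

Gomides, Kranakis, Lambadaris and Viniotis \cite{GKLV} proposed a queueing model of such a station. Their main result \cite[Theorem~4]{GKLV} is that the average cost is minimized by a policy with a finite threshold: use every passing platoon, and send a truck alone only when the queue exceeds the threshold. This paper gives a simpler proof of that result.

\subsection{Related Work}

Optimal rules for forming platoons among the trucks waiting at a hub were obtained in \cite{Adler,Johansson}. In \cite{GKLV}, trucks instead join platoons that are already on the road. The proof there shows by induction that the finite horizon discounted costs are convex, and then passes to the infinite horizon. Next it computes the stationary cost of every threshold policy and compares consecutive thresholds asymptotically. Finally, following Lin and Kumar \cite{LK}, it removes the discount by means of results of Lippman \cite{Lippman}. Koole's event-based dynamic programming \cite{Koole} makes the convexity step of such proofs routine; see \cite{KKS} for a recent example. One still needs a limit theorem to reach the average cost, and a separate argument to keep the threshold finite.

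The model is a close relative of admission control for the $M/M/1$ queue. In \cite{Naor}, Naor found the best admission threshold by comparing the stationary rewards of threshold policies with one another; see also \cite[Section~2.1]{CSZ}. Yechiali \cite{Yechiali} used Markov decision theory to justify the restriction to thresholds. Hassin \cite{Hassin} and Wang \cite{Wang} explained the optimal threshold through a customer of lowest priority, who delays nobody else. Che \cite{Che} surveys a linear programming approach, which first reduces to positive recurrent regenerative policies and then perturbs their stationary distributions.

The closest works in method are those of George and Harrison \cite{GH}, on service rate control, and of Adusumilli and Hasenbein \cite{AH}, who add admission control. They work directly with the average cost optimality equation, written as a recursion for the increments of the relative value function. They construct a solution through a sequence of truncated problems and then verify its optimality.

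\subsection{Proof Novelty and Main Contributions}

We borrow three things. Working with increments follows \cite{GH,AH}. Summing a one-slot inequality over time is the standard verification argument \cite[Chapter~8]{Puterman}. At the nonnegative integers, our function $F$ is the function in Naor's threshold rule, so the threshold that we obtain is his.

The step that we believe to be new is to interpolate Naor's function \emph{linearly}, solve $F(t)=\kappa$, and take the increments to be
\[
d(x)=F(t)-F(t-x).
\]
In a direct verification, the work lies in finding a finite threshold, bounding the increments below it, and checking the optimality inequality above it. Here the threshold is finite because $F$ is unbounded, and the bounds hold because $F$ is nondecreasing. A shift of the summation index in $F$ gives the optimality inequality in all states at once. Our contributions are the following.
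\begin{itemize}
\item We prove \cite[Theorem~4]{GKLV} for all $0<p,q<1$ and $\kappa\ge0$, with an explicit threshold and optimal cost. The entire proof consists of Lemmas~\ref{lem:d} and~\ref{lem:cost} and the two paragraphs that prove Theorem~\ref{thm:main}. It uses none of the results cited above and does not distinguish the cases $p<q$, $p=q$ and $p>q$.
\item We deduce that, when $t$ is not an integer, every optimal policy agrees with the threshold policy in all but a vanishing expected fraction of the slots.
\item We show that the threshold search proposed in \cite{GKLV} stops exactly at $\lfloor t\rfloor$.
\end{itemize}
The discounted cost theorems that precede the main theorem in \cite{GKLV} are neither used nor reproved.

Section~\ref{sec:model} describes the model. Section~\ref{sec:char} derives an identity for the cost of an arbitrary policy, from which Section~\ref{sec:average} reads off the theorem. Section~\ref{sec:numerical} evaluates the formulas on three examples, and Section~\ref{sec:conclusion} concludes.

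\section{Model and Control Problem Formulation}\label{sec:model}

We use the model of \cite{GKLV}. Time is divided into slots $n=1,2,\dots$. In each slot, first a truck arrives with probability $p$, and then a platoon passes with probability $q$, where $0<p,q<1$. All these events are independent. Having seen the arrivals, the station either holds all its trucks or dispatches one of them. A dispatch is free if a platoon is passing, and costs $\kappa\ge0$ otherwise. Each truck that remains at the end of the slot costs $1$. (Negative values of $\kappa$, which would reward leaving alone, are treated in Remark~\ref{rem:negative}.)

\subsection{The Markovian Decision Problem}

Let $x_n\in X=\{0,1,2,\dots\}$ be the number of trucks at the end of slot $n$, where $x_0$ is given. Let $u_n$ and $v_n$ be the indicators of a truck arrival and a platoon arrival in slot $n$. At the moment of decision there are $y_n=x_{n-1}+u_n$ trucks. Holding gives $x_n=y_n$. Dispatching requires $y_n\ge1$ and gives $x_n=y_n-1$. If $s_n$ is the indicator of a dispatch without a platoon, the cost of the slot is
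\[
c_n=x_n+\kappa s_n .
\]
This is the cost in \cite[Equation~(1)]{GKLV}, where it is written in terms of the queue length at the moment of decision.

A \emph{policy} $\pi$ is any rule for choosing the actions. It may randomize and may use the whole history, including the arrivals of the current slot, but it has no knowledge of future arrivals. Its average cost is
\[
J_\pi(x_0)=\limsup_{N\to\infty}\frac1N\,\E\sum_{n=1}^N c_n .
\]
Since $x_n\le x_0+n$, all expectations over a finite horizon are finite.

For $m\in X$, the \emph{threshold policy} $\pi_m$ acts as follows. If a platoon passes, it dispatches whenever $y_n\ge1$. If no platoon passes, it dispatches exactly when $y_n>m$. Thus we include the use of every platoon, which is stated separately in \cite[Lemma~3.1]{GKLV}, in the definition. These are the policies evaluated in \cite[Section~4]{GKLV}.

Throughout, we write $z^+=\max\{z,0\}$ and
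\[
\lambda=p(1-q),\qquad \mu=(1-p)q,\qquad A=\lambda/\mu .
\]
Note that $\lambda-\mu=p-q$.

\section{Characterization of the Cost of a Policy}\label{sec:char}

For real $z$, define
\begin{equation}\label{eq:F}
F(z)=\frac1\mu\sum_{k\ge0}A^k\,(z-k)^+ .
\end{equation}
Only the terms with $k<z$ are nonzero. Hence $F$ is continuous, vanishes on $(-\infty,0]$, and increases strictly to infinity on $[0,\infty)$. Let $t\ge0$ be the unique number with $F(t)=\kappa$, and put
\[
m=\lfloor t\rfloor,\qquad g=t+(p-q)\kappa,\qquad d(x)=\kappa-F(t-x)\quad(x\in X).
\]
One may think of $d(x)$ as a deposit held against the $x$th truck in the queue.

\begin{lemma}\label{lem:d}
We have $0=d(0)\le d(1)\le\dots\le\kappa$, and $d(x)=\kappa$ for $x>m$. Moreover, for every $x\in X$,
\begin{equation}\label{eq:key}
x+\lambda d(x+1)-\mu d(x)=g+(x-t)^+ .
\end{equation}
\end{lemma}

\begin{proof}
The first sentence holds because $F$ is nondecreasing, equals $\kappa$ at $t$, and vanishes on $(-\infty,0]$. Shifting the index in \eqref{eq:F} gives $\mu F(z)-\lambda F(z-1)=z^+$. Taking $z=t-x$, we see that the left side of \eqref{eq:key} equals $x+(t-x)^++(p-q)\kappa$. Finally, $x+(t-x)^+=t+(x-t)^+$.
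\end{proof}

Let $W(x)=d(1)+\dots+d(x)$, with $W(0)=0$, and let $h(x)=W(x)-x$. Define the \emph{loss} in slot $n$ by
\[
r_n=\begin{cases}
d(y_n) & \text{if a platoon passes and the station holds},\\
\kappa-d(y_n) & \text{if no platoon passes and the station dispatches},\\
0 & \text{otherwise}.
\end{cases}
\]
By Lemma~\ref{lem:d}, we have $r_n\ge0$ under every policy, and $r_n=0$ under $\pi_m$.

\begin{lemma}\label{lem:cost}
For every policy, every $x_0\in X$ and every $N\ge1$,
\begin{equation}\label{eq:cost}
\E\sum_{n=1}^N c_n=Ng+h(x_0)-\E h(x_N)+\E\sum_{n=1}^N\bigl[r_n+(x_{n-1}-t)^+\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The quantity $c_n+h(x_n)=\kappa s_n+W(x_n)$ equals $W(y_n)$ if the station holds, and $\kappa(1-v_n)+W(y_n)-d(y_n)$ if it dispatches. In both cases,
\[
c_n+h(x_n)-r_n=W(y_n)-v_n\,d(y_n).
\]
Condition on the history before slot $n$, and write $x=x_{n-1}$. The right side is $W(x)+d(x+1)$ if only a truck arrives, which has probability $\lambda$. It is $W(x)-d(x)$ if only a platoon arrives, which has probability $\mu$. If both or neither arrive, it is $W(x)$. By \eqref{eq:key}, its conditional mean is
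\[
W(x)+\lambda d(x+1)-\mu d(x)=h(x)+g+(x-t)^+ .
\]
Take expectations and sum over $n=1,\dots,N$. The terms in $h$ telescope.
\end{proof}

\section{The Average Cost Problem}\label{sec:average}

\begin{theorem}\label{thm:main}
Let $0<p,q<1$ and $\kappa\ge0$, and let $t\ge0$ solve $F(t)=\kappa$. The threshold policy with the finite threshold $m=\lfloor t\rfloor$ minimizes the average cost. More precisely, for every policy $\pi$ and every $x_0\in X$,
\[
J_\pi(x_0)\ \ge\ J_{\pi_m}(x_0)\ =\ t+(p-q)\kappa .
\]
\end{theorem}

\begin{proof}
\textbf{No policy costs less than $g$.} We may assume that $J_\pi(x_0)<\infty$. Since $c_n\ge x_n$, the sequence $\E x_N$ cannot tend to infinity, so it is bounded along a subsequence. In \eqref{eq:cost}, the last sum is nonnegative and $h(x_N)\le\kappa x_N$. Dividing by $N$ and passing to the limit along the subsequence gives $J_\pi(x_0)\ge g$.

\textbf{The policy $\pi_m$ costs $g$.} Under $\pi_m$, a queue of length at most $m$ stays at most $m$. A longer queue never grows, and it shrinks in every slot without a truck arrival. Thus $x_n\le\max\{x_0,m\}$, and the expected number of $n\ge0$ with $x_n>m$ is $(x_0-m)^+/(1-p)$. For all other $n$ we have $(x_n-t)^+=0$. Since also $r_n=0$, the right side of \eqref{eq:cost} is $Ng+O(1)$.
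\end{proof}

This completes the proof of the main theorem. The rest of the section records some consequences.

An average cost optimal policy cannot be literally unique, since $\pi_m$ may be preceded by any finite sequence of actions. However, identity \eqref{eq:cost} shows that it is essentially unique unless $t$ is an integer.

\begin{corollary}\label{cor:unique}
In the setting of Theorem~\ref{thm:main}, suppose that $t$ is not an integer and that $J_\pi(x_0)=g$. Let $M_N$ be the number of slots $n<N$ in which the action of $\pi$ differs from the one that $\pi_m$ prescribes for $(y_n,v_n)$. Then $\E M_N=o(N)$.
\end{corollary}

\begin{proof}
There are three ways to differ from $\pi_m$. Ignoring a platoon when $y_n\ge1$ gives $r_n\ge d(1)$. Dispatching alone when $y_n\le m$ gives $r_n\ge F(t-m)$. Holding when $y_n>m$ gives $(x_n-t)^+\ge m+1-t$. As $m<t<m+1$, the minimum $\varepsilon$ of these three bounds is positive. By \eqref{eq:cost},
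\[
\varepsilon\,\E M_N\le\Bigl(\E\sum_{n=1}^Nc_n-Ng\Bigr)-h(x_0)+\kappa\,\E x_N .
\]
The term in parentheses is at most $o(N)$ by hypothesis. The queue grows by at most one per slot, so by time $N$ it has taken each of the values $x_0+1,\dots,x_N$. Hence $\frac12\bigl((x_N-x_0)^+\bigr)^2\le\sum_{n=1}^Nc_n$, and Jensen's inequality gives $\E x_N=O(\sqrt N)$.
\end{proof}

In \cite{GKLV}, the threshold is found by trying $k=0,1,2,\dots$ until the next threshold has a strictly larger cost. The following corollary shows that this search stops at $\lfloor t\rfloor$.

\begin{corollary}\label{cor:search}
In the setting of Theorem~\ref{thm:main}, the cost $J_{\pi_k}$ does not depend on $x_0$, and $J_{\pi_k}<J_{\pi_{k+1}}$ if and only if $k\ge\lfloor t\rfloor$.
\end{corollary}

\begin{proof}
Under $\pi_k$, the queue is bounded and eventually becomes a birth and death chain on $\{0,\dots,k\}$, moving up with probability $\lambda$ and down with probability $\mu$. Its stationary probabilities are $A^x/Z_k$, where $Z_k=\sum_{x=0}^kA^x$. In this chain a truck leaves alone only from state $k$, with probability $\lambda$. Since $\lambda A^k=\mu+(p-q)Z_k$, we get
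\[
J_{\pi_k}=\frac{\kappa\lambda A^k+\sum_{x=0}^kxA^x}{Z_k}=(p-q)\kappa+t_k,
\qquad\text{where}\quad
t_k=\frac{\mu\kappa+\sum_{x=0}^kxA^x}{Z_k}.
\]
Now $t_{k+1}$ is an average of $t_k$ and $k+1$ with positive weights, so $t_k<t_{k+1}$ if and only if $t_k<k+1$. After multiplication by $Z_k/\mu$, the latter inequality becomes $\kappa<F(k+1)$, that is, $t<k+1$.
\end{proof}

\begin{remark}\label{rem:negative}
The case $\kappa<0$ reduces to Theorem~\ref{thm:main} by exchanging the roles of the slots with and without a platoon. Let $c_n'$ be the cost of slot $n$ when a dispatch with a platoon is charged $|\kappa|$ and a dispatch alone is free. Then $c_n-c'_n$ is $\kappa$ if a truck is dispatched and $0$ otherwise, so
\[
\E\sum_{n=1}^Nc_n=\E\sum_{n=1}^Nc'_n+\kappa(x_0+pN)+|\kappa|\,\E x_N .
\]
Theorem~\ref{thm:main}, with parameters $(p,1-q,|\kappa|)$, gives an optimal policy for the costs $c'_n$. It dispatches whenever possible in slots without a platoon, and applies a finite threshold in slots with one. The last term above is nonnegative for every policy and bounded for this one. Hence the same policy is optimal for the costs $c_n$.
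\end{remark}

\section{Numerical Results}\label{sec:numerical}

To find the threshold, start from $F(0)=0$ and compute $F(k)=\bigl(k+\lambda F(k-1)\bigr)/\mu$ for $k=1,2,\dots$ until the value exceeds $\kappa$. This happens at $k=m+1$. Since $F$ is linear between consecutive integers,
\[
t=m+\frac{\kappa-F(m)}{F(m+1)-F(m)} .
\]
Table~\ref{tab:examples} gives the results for the three scenarios of \cite[Section~5]{GKLV}. The thresholds agree with those reported there.

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
\toprule
$p$ & $q$ & $\kappa$ & $A$ & $t$ & Threshold $m$ & Optimal cost $g$\\
\midrule
$0.50$ & $0.50$ & $10$ & $1$ & $1.7500$ & $1$ & $1.7500$\\
$0.40$ & $0.80$ & $5$ & $1/6$ & $2.1953$ & $2$ & $0.1953$\\
$0.45$ & $0.65$ & $20$ & $63/143$ & $4.7706$ & $4$ & $0.7706$\\
\bottomrule
\end{tabular}
\caption{Thresholds and costs from Theorem~\ref{thm:main}, with $t$ and $g$ rounded to four decimals.}
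\label{tab:examples}
\end{table}

\section{Conclusion and Future Research}\label{sec:conclusion}

The average cost dispatching problem of \cite{GKLV} is settled by the scalar equation $F(t)=\kappa$. Up to boundary terms, every policy pays in expectation $t+(p-q)\kappa$ per slot, plus nonnegative losses. Under the threshold $\lfloor t\rfloor$, these losses stop once the initial backlog has been cleared.

The authors of \cite{GKLV} also suggest models in which a platoon accepts several trucks or offers a random saving. Our proof does not cover them, since \eqref{eq:key} relies on single departures and on a single dispatching cost. It would be interesting to know whether they admit an equally explicit certificate.

\end{document}
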